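# On the minimax gain of smoothing over empirical frequencies for count distributions with smooth tails

Claude

*Autonomous unpublished manuscript*

*Sur le gain minimax du lissage pour des lois de dénombrement à queue régulière*

**Abstract.** For a discrete triangular kernel with fixed arms, the best constant bandwidths improve on the mean integrated squared error of the empirical frequencies by only $O(n^{-2})$. This note studies the largest improvement that any estimator can guarantee. We consider classes of probability mass functions on $\mathbb N$ whose logarithm has polynomially small differences of order $s$, and whose tail lies within a constant factor of an envelope decreasing at least like a summable power. When the envelope is smoother than the class requires, the improvement is found with its exact asymptotic constant. It is of larger order than $n^{-2}$, by a power of $n$ for power tails. One explicit estimator attains it without knowing the tail or the smoothness. For $s=2$ and rapidly decreasing tails, so does a three-point triangular kernel with local left and right bandwidths.

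**Résumé.** On étudie la plus grande réduction du risque quadratique des fréquences empiriques que l'on puisse garantir sur une classe de lois sur $\mathbb N$. Cette classe est définie par la régularité du logarithme et par une enveloppe à décroissance au moins polynomiale. Si l'enveloppe est plus régulière que la classe ne l'exige, la constante asymptotique exacte est obtenue et atteinte de façon adaptative. Pour la régularité d'ordre deux et les queues à décroissance rapide, un noyau triangulaire à fenêtres locales l'atteint aussi.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with probability mass function (p.m.f.) $f$ on $\mathbb N=\{0,1,\dots\}$. Write $N(x)$ for the number of observations equal to $x$, and $\widehat f_n=N/n$. A discrete associated kernel $K_{x,h}$ (Kokonendji and Senga Kiessé [11]) gives the estimator

$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathbb N. \tag{1}$$

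Its purpose is to improve on $\widehat f_n$. With $\|\cdot\|$ the $\ell^2$ norm, we therefore define the *gain* of an arbitrary estimator $\widetilde f$ as the normalized reduction of the mean integrated squared error (MISE):

$$G_n(\widetilde f;f)=n^2\left\{\mathbb E\|\widehat f_n-f\|^2-\mathbb E\|\widetilde f-f\|^2\right\}.$$

Senga Kiessé [18] obtained an optimal bandwidth of order $1/n$ for (1). He compared its plug-in version with cross-validation for the triangular kernels of Kokonendji and Zocchi [12], which have a left and a right bandwidth. See also Ouyang et al. [15] for cross-validation on finite supports, and Esstafa et al. [5] for consistency and asymptotic normality. Optimality among all estimators has been studied when the lattice becomes finer as $n$ grows; see Hall and Titterington [8] or Norets and Pelenis [14]. For a fixed class of count distributions with infinite support, the largest possible gain does not seem to have been determined. Some restriction on $f$ is needed, since $\widehat f_n$ is admissible on finite supports (Johnson [10]).

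This note treats classes $\mathcal F$ of the following kind. The p.m.f. lies within a constant factor of an envelope $p$ that decreases at least like a summable power. The $s$-th differences of $\log f$ have local root mean square at most about $\rho x^{-\gamma}$, with $\gamma>0$. If those of $\log p$ lie strictly within this bound and are of smaller order, we prove

$$\sup_{\widetilde f}\ \inf_{f\in\mathcal F}G_n(\widetilde f;f)\ \sim\ \sum_{x\ge1}np(x)\,\Phi\{np(x)\rho^2x^{-2\gamma}\}, \tag{2}$$

where the supremum is over all estimators and $\Phi$ is an explicit function depending only on $s$. The right side tends to infinity, whereas the gain of the best constant bandwidths stays bounded.

A single estimator attains (2) for all such $(p,s,\rho,\gamma)$. For $s=2$ and rapidly decreasing $p$, it is also attained by (1) with a triangular kernel whose two bandwidths are chosen locally. Both facts come from an oracle inequality valid for every $n$ and every $f$. The right side of (2) is $o(n)$, so this is a second-order theory, as is that of [18].

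Several ideas are borrowed. Shrinking counts through harmonic sums is due to Peng [16]. The closest construction is that of Hudson [9], who shrinks Poisson counts towards a given log-linear model on the basis of an approximation to the risk. Second-order minimaxity comes from Levit [13], and its nonparametric form from Golubev and Levit [7]. The filter behind $\Phi$ is Pinsker's [17], and blockwise adaptation comes from Efromovich and Pinsker [4] and Cavalier and Tsybakov [3]. The converse uses the integration by parts underlying Brown's identity [2] and the van Trees inequality [6]. What is needed of these tools is proved below.

## 2. Discrete kernels with local bandwidths

The triangular kernel of [12] with arms $a_1,a_2$ has weights proportional to $1$ at $x$, to $1-\{i/(a_1+1)\}^{h_1}$ at $x-i$ for $1\le i\le a_1$, and to $1-\{i/(a_2+1)\}^{h_2}$ at $x+i$ for $1\le i\le a_2$. We first record the limitation of constant bandwidths.

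**Proposition 2.1.** *Fix a p.m.f. $f$ and the arms $a_1,a_2$. The gain of (1) is bounded above, uniformly in $n$ and in the non-random bandwidths $h_1,h_2$.*

**Proof.** Extend sequences by zero outside $\mathbb N$. The estimator is $\widehat f_n-\tau Q\widehat f_n$, where $\tau\ge0$, $Qy(x)=y(x)-\sum_i\nu_iy(x+i)$, and $\nu$ is a p.m.f. on $\{-a_1,\dots,a_2\}\setminus\{0\}$. Since $\|Q\|\le2$ and $\mathbb E\|\widehat f_n-f\|^2\le1/n$,

$$G_n\le4n\tau-n^2\tau^2\|Qf\|^2\le4/\|Qf\|^2 .$$

If $\nu$ charges a positive integer, then $Qf>0$ at the largest mode of $f$. Otherwise $Qf>0$ at the smallest mode. By compactness, $\inf_\nu\|Qf\|>0$. $\square$

Partition $\{1,2,\dots\}$ into consecutive blocks $B_j=\{x_j,\dots,x_{j+1}-1\}$, $j\ge1$, of lengths $k_j=7+\lfloor\log j\rfloor$. Put

$$Y(x)=\sum_{i=1}^{N(x)}\frac1i .$$

On a block $B$ of length $k$, consider a triple $(T,a,\beta)$, where $T$ is a real $k\times k$ matrix, such that

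$$\mathrm H:\qquad T\mathbf 1=0,\qquad\|T\|\le4,\qquad1\le a\le\operatorname{tr}T-2\|T\|,\qquad1\le\beta\le6k .$$

Here $\|T\|$ is the operator norm, and $\|T\|_F$ will denote the Frobenius norm. The triple defines a *correction* $g=g(N)$, supported on $B$, by

$$g=-\frac aDZ,\qquad Z=TY,\qquad D=\|Z\|^2+b,\qquad b=\frac\beta m,\qquad m=\min_BN, \tag{3}$$

with $g=0$ if $m=0$. Our two estimators have the form $(N+\sum g)/n$, where the corrections in the sum are mutually orthogonal.

**Example 1 (triangular estimator $\widetilde f^{\,\mathrm{tri}}$).** Use one triple per block. Let $Ty(x)=2y(x)-y(x-1)-y(x+1)$ at the interior points of $B$, and $Ty=0$ at its two ends. Take $a=2k-12$ and $\beta=3a$. Then H holds. If $m\ge1$, at an interior point we have

$$n\widetilde f^{\,\mathrm{tri}}(x)=w_-N(x-1)+w_0N(x)+w_+N(x+1),\qquad w_\pm=\frac aD\,\frac{Y(x\pm1)-Y(x)}{N(x\pm1)-N(x)} .$$

Here $w_0=1-w_--w_+$, and a quotient $0/0$ is read as $1/\{N(x)+1\}$. Since $a/D\le m/3$, we get $0<w_\pm<1/3<w_0$. Hence this is exactly (1) for the triangular kernel with $a_1=a_2=1$ and local bandwidths

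$$h_1(x)=-\log_2(1-w_-/w_0),\qquad h_2(x)=-\log_2(1-w_+/w_0).$$

At all other points the bandwidths are zero. The ratio $a/D$ is a local version, on the logarithmic scale, of the plug-in rule of [18]. The variance of the kernel is roughly inversely proportional to the local counts, as in Abramson's law [1].

**Example 2 (spectral estimator $\widetilde f^{\,\mathrm{sp}}$).** Identify $B$ with $\mathbb Z/k\mathbb Z$, with Fourier frequencies $\omega\in(-\pi,\pi]$. Let $\nabla_c$ be the cyclic forward difference, and put $J=\lfloor k^{1/4}\rfloor$. For $1\le i\le J$, let $F_i$ be the space of real sequences on $B$ whose frequencies satisfy $(i-1)\pi/J<|\omega|\le i\pi/J$. The adjoint $\nabla_c^*$ maps $F_i$ bijectively onto itself. Define

$$V_i=\{y\in F_i:\ (\nabla_c^*)^{-l}y\text{ vanishes at the last $J$ points of $B$ for }l=1,\dots,J\}.$$

Let $P_i$ be the orthogonal projection on $V_i$. At most $J^2$ linear conditions are imposed, so

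$$d_i=\dim V_i=(k/J)\{1+O(k^{-1/4})\}. \tag{4}$$

Use all triples $(P_i,d_i-2,1)$ with $d_i\ge3$; they satisfy H. This estimator has total mass one. It may take negative values, and replacing them by zero can only reduce its error.

## 3. Gain of the nonparametric estimators

This section gives a finite-sample bound on the gain, evaluates it over smoothness classes, and compares it with what any other estimator can achieve. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1. An oracle inequality

**Theorem 3.1.** *Let $\widetilde f$ be either estimator of Section 2. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for every $n$ and every p.m.f. $f$ on $\mathbb N$,*

$$G_n(\widetilde f;f)\ge(1-\varepsilon)\sum_j\sum_{(T,a,\beta)\text{ on }B_j}\frac{a^2}{\|T\log f\|^2+(\|T\|_F^2+\beta)/\lambda_j}-C_\varepsilon\sum_jk_j^{10}\min(\lambda_j,\lambda_j^{-1}), \tag{5}$$

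*where $\lambda_j=n\min_{B_j}f$ and blocks with $\lambda_j=0$ are omitted.*

The first series is at most $n$, because $a^2\le\operatorname{rank}(T)\|T\|_F^2$.

**Proof.** Put $\xi=N-nf$, and let $\delta_x$ be the unit mass at $x$. We shall use $a\le4k$ and $\|Z\|/D\le1/(2\sqrt b)$, which give $\|g\|\le2k\sqrt m$. At most $n$ corrections are non-zero, and each of these has $k\le n$. By orthogonality and Fubini's theorem, $G_n$ is thus the sum over all triples of $\mathbb E\{-2\langle\xi,g\rangle-\|g\|^2\}$.

Fix one triple. Since $X_i$ is independent of $N-\delta_{X_i}$, we have $\mathbb E\langle\delta_{X_i}-f,g(N-\delta_{X_i})\rangle=0$. The contribution of the triple is therefore $\mathbb E\widehat G$, where

$$\widehat G=2\sum_{x\in B}\langle\delta_x-f,\psi_x\rangle-\|g\|^2,\qquad\psi_x=N(x)\{g(N-\delta_x)-g(N)\}.$$

Clearly $\widehat G=0$ when $m=0$. Otherwise, deleting one observation at $x$ changes $Z$ into $Z-T\delta_x/N(x)$.

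*A bound for all $m\ge1$.* If $N(x)>m$, the deletion does not change $b$. The map $Z\mapsto Z/(\|Z\|^2+b)$ is $1/b$-Lipschitz, so $\|\psi_x\|\le4a/b\le16km$. If $N(x)=m$, the bound on $\|g\|$ gives $\|\psi_x\|\le4km^{3/2}$. Hence

$$\widehat G\ge-Ck^2m^{3/2}. \tag{6}$$

*A bound for large $m$.* Let $m\ge2$, and let $D_x$ be the value of $D$ after the deletion. Then

$$N(x)(D_x-D)=-2\langle Z,T\delta_x\rangle+q_x,\qquad0\le q_x\le\frac{16}m+\frac\beta{m-1}\le18b .$$

It follows that $|D_x/D-1|\le(8\|Z\|+18b)/(mD)\le22/\sqrt m$, and that

$$\psi_x=\frac a{D_x}\left(\psi_x^0+\frac{q_x}DZ\right),\qquad\psi_x^0=\left(I-\frac{2ZZ^\top}D\right)T\delta_x .$$

Here $\|\psi_x^0\|\le4$ and $q_x\|Z\|/D\le9\sqrt{6k/m}$. For $m\ge44^2$ we deduce

$$\|\psi_x-(a/D)\psi_x^0\|\le C(a/D)\sqrt{k/m}.$$

Since $T\mathbf 1=0$, we have $\sum_x\psi_x^0=0$, so the unknown $f$ drops out of the leading term:

$$\sum_{x\in B}\langle\delta_x-f,\psi_x^0\rangle=\operatorname{tr}T-\frac{2\langle Z,TZ\rangle}D\ge a .$$

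Using $\|g\|^2\le a^2/D$ and $a\ge1$, we obtain

$$\widehat G\ge\frac{a^2}D\left(1-C\sqrt{k^3/m}\right)\qquad(m\ge44^2). \tag{7}$$

*Expectations.* We may assume that $\varepsilon$ is small. Put

$$\lambda=n\min_Bf,\qquad D_*=\|T\log f\|^2+(\|T\|_F^2+\beta)/\lambda,\qquad\Lambda=C_1k^3,$$

with $C_1$ sufficiently large in terms of $\varepsilon$. By (6) and (7),

$$\widehat G\ge(1-\varepsilon)\frac{a^2}D\mathbf 1_{\{m\ge\Lambda\}}-C_\varepsilon k^{13/2}\mathbf 1_{\{1\le m<\Lambda\}}. \tag{8}$$

Suppose first that $\lambda\ge2\Lambda$. Let $z(x)=\xi(x)/\{nf(x)\}$ and $\Omega=\{z\ge-\varepsilon\text{ on }B\}$. On $\Omega$ we have $m\ge(1-\varepsilon)\lambda\ge\Lambda$. Chernoff's bound gives

$$\Pr(\Omega^c)\le ke^{-\varepsilon^2\lambda/2}\le\min(\varepsilon,1/\lambda).$$

The $i$-th harmonic sum differs from $\log i$ plus Euler's constant by at most $1/(2i)$. So on $\Omega$,

$$Y=\text{constant}+\log f+z+\kappa,\qquad|\kappa(x)|\le z(x)^2+1/\lambda .$$

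The vector $z$ is centered, its covariance is at most $I/\lambda$, and $\mathbb Ez(x)^4\le4/\lambda^2$. Minkowski's inequality and $D_*\ge1/\lambda$ yield

$$\{\mathbb E(D\mathbf 1_\Omega)\}^{1/2}\le\{D_*/(1-\varepsilon)\}^{1/2}+12\sqrt k/\lambda\le(1+C\varepsilon)D_*^{1/2}.$$

By the Cauchy–Schwarz inequality, $\mathbb E(\mathbf 1_\Omega/D)\ge\Pr(\Omega)^2/\mathbb E(D\mathbf 1_\Omega)$. Hence (8) gives

$$\mathbb E\widehat G\ge(1-C\varepsilon)\frac{a^2}{D_*}-C_\varepsilon k^{19/2}\min(\lambda,\lambda^{-1}). \tag{9}$$

If $0<\lambda<2\Lambda$, then (9) also follows from (8), because

$$\Pr(m\ge1)\le\min(1,\lambda)\le2\Lambda\min(\lambda,\lambda^{-1}),\qquad\frac{a^2}{D_*}\le16k^2\lambda\le64k^2\Lambda^2\min(\lambda,\lambda^{-1}).$$

A block carries at most $k^{1/4}$ triples. Summing (9) and renaming $\varepsilon$ proves (5). $\square$

### 3.2. Guaranteed gain over smoothness classes

Fix an integer $s\ge1$, reals $A>1$ and $\rho,\gamma>0$, and positive numbers $r_j\sim\rho x_j^{-\gamma}$. Fix also an envelope $p(x)>0$, $x\ge1$, such that $\sum p(x)<1$ and $x^{\alpha_0}p(x)$ is eventually non-increasing for some $\alpha_0>1$. With $\nabla y(x)=y(x+1)-y(x)$, define

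$$R_j(f)=\Big[\frac1{k_j}\sum_{x\in B_j}\{\nabla^s\log f(x)\}^2\Big]^{1/2},$$

$$\mathcal F=\{\text{p.m.f. }f:\ p(x)\le f(x)\le Ap(x)\text{ for }x\ge1,\ \ R_j(f)\le r_j\text{ for }j\ge1\}.$$

This class does not depend on $n$. From now on constants may depend on it.

Put $\sigma(\omega)=|2\sin(\omega/2)|^s$, and write $\int F$ for $\pi^{-1}\int_0^\pi F(\omega)\,d\omega$. For $u>0$, let

$$\Phi(u)=\max_{\mu\ge0}\Big\{1-\int(1-\mu\sigma)_+^2-\mu^2u\Big\}.$$

The maximizer $\mu$ is positive. With $w=\min(1,\mu\sigma)$, the first-order condition gives

$$\int\sigma(1-w)=\mu u,\qquad\Phi(u)=\int(2w-w^2)-\mu^2u=\int w,\qquad\max w\le C\Phi(u). \tag{10}$$

The last inequality holds because $w\ge2^{-s/2}\max w$ on $[\pi/2,\pi]$. Finally, set

$$\varphi(\lambda,r)=\lambda\Phi(\lambda r^2),\qquad\Gamma_n=\sum_{x\ge1}\varphi\{np(x),\rho x^{-\gamma}\}.$$

We call $p$ *rapidly decreasing* if $p(\lfloor tx\rfloor)/p(x)\to0$ for every $t>1$.

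**Lemma 3.2.**

*(a) The function $\Phi$ is convex and non-increasing, with $\Phi(0+)=1$. The function $u\Phi(u)$ is non-decreasing and tends to $(\int\sigma)^2$. In particular, $\varphi(\lambda,r)\asymp\min(\lambda,r^{-2})$.*

*(b) We have $\Gamma_n\to\infty$ and*

$$\Gamma_n\sim\sum_jk_j\varphi\{np(x_j),r_j\}\sim\sum_jk_j\varphi\{np(x_{j+1}),r_j\}.$$

*The last series in (5) is $o(\Gamma_n)$, uniformly over $\mathcal F$.*

*(c) If $p$ is rapidly decreasing and $M_n=\max\{x:np(x)\ge x^{2\gamma}\}$, then*

$$\Gamma_n\sim\frac{(\int\sigma)^2}{(1+2\gamma)\rho^2}\,M_n^{1+2\gamma}. \tag{11}$$

**Proof.** (a) The function $\Phi$ is a supremum of non-increasing affine functions, and the choice $\mu=u^{-1/4}$ shows that $\Phi(0+)=1$. Next, $\Psi(\mu)=1-\int(1-\mu\sigma)_+^2$ is concave, with $\Psi(0)=0$ and $\Psi'(0)=2\int\sigma$. Hence $u\Phi(u)=\sup_{t\ge0}\{u\Psi(t/u)-t^2\}$ increases to $(\int\sigma)^2$.

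(b) Let $L=\max\{x:np(x)\ge1\}$, which tends to infinity, and let $\delta=2\gamma/(\alpha_0+2\gamma)$. For $L^{1-\delta}/2\le x\le L^{1-\delta}$, both $np(x)$ and $x^{2\gamma}$ are at least $cL^{\alpha_0\delta}$. So $\Gamma_n\ge cL^{1+(\alpha_0-1)\delta}$.

For $x>L$ we have $np(x)\le\{(L+1)/x\}^{\alpha_0}$. The last series in (5) is therefore at most

$$A\sum_{x\ge1}(7+\log x)^{10}\min\{1,np(x)\}=O(L\log^{10}L)=o(\Gamma_n).$$

By (a), the part of $\Gamma_n$ coming from $B_j$ lies between the $j$-th terms of the two displayed sums, up to factors that tend to $1$ as $j\to\infty$, uniformly in $n$. These two sums agree after a shift of the index, up to factors of the same kind, since $k_{j+1}/k_j\to1$ and $r_{j+1}/r_j\to1$. Each fixed term is bounded in $n$, and the equivalences follow.

(c) Fix $\varepsilon>0$. Rapid decrease gives $np(x)x^{-2\gamma}\to\infty$ uniformly for $x\le(1-\varepsilon)M_n$. There the summand of $\Gamma_n$ is equivalent to $(\int\sigma)^2x^{2\gamma}/\rho^2$. The points with $|x-M_n|\le\varepsilon M_n$ contribute $O(\varepsilon M_n^{1+2\gamma})$. The remaining points contribute at most

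$$CM_n\,np(\lceil(1+\varepsilon)M_n\rceil)=o(M_n^{1+2\gamma}).$$

Letting $\varepsilon\to0$ proves (11). $\square$

**Theorem 3.3.** *For every class $\mathcal F$ as above:*

*(i) $\inf_{\mathcal F}G_n(\widetilde f^{\,\mathrm{sp}};f)\ge\{1-o(1)\}\Gamma_n$.*

*(ii) If $s=2$, then $\inf_{\mathcal F}G_n(\widetilde f^{\,\mathrm{tri}};f)\ge\{1/3-o(1)\}\Gamma_n$. If moreover $p$ is rapidly decreasing, then $1/3$ can be replaced by $1$.*

**Proof.** By Lemma 3.2(b), it suffices to bound the first series in (5). Its terms are non-negative, so finitely many blocks may be discarded. Consider a block with $j$ large, and put $k=k_j$, $r=r_j$, $\lambda=np(x_{j+1})\le\lambda_j$, $u=\lambda r^2$ and $\theta=\log f$.

(i) We may assume $s\le J$. Let $\Pi_i$ be the projection on $F_i$, and put $\sigma_i=\sigma\{(i-1)\pi/J\}$. For $y\in V_i$, let $y'=(\nabla_c^*)^{-s}y\in F_i$. Then $\sigma_i\|y'\|\le\|y\|$, and $y'$ vanishes wherever $\nabla_c^s\theta$ and $\nabla^s\theta$ can differ. Thus $\langle y,\theta\rangle=\langle y',\Pi_i\nabla^s\theta\rangle$, and

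$$\sum_i\sigma_i^2\|P_i\theta\|^2\le\sum_i\|\Pi_i\nabla^s\theta\|^2\le kr^2. \tag{12}$$

Take $\mu$ and $w$ from (10), and put $w_i=\min(1,\mu\sigma_i)$. Apply the inequality $a^2/D\ge2ta-t^2D$ with $t=\lambda w_i$. By (12), the contribution of the block is at least

$$\lambda\sum_{i=1}^J\{2w_i(d_i-2)-w_i^2(d_i+1)\}-\lambda^2\mu^2kr^2 .$$

By (4) and the monotonicity of $2w-w^2$ on $[0,\pi]$, this equals

$$k\lambda\Big\{\int(2w-w^2)-\mu^2u+O(k^{-1/4}\max w)\Big\}=k\varphi(\lambda,r)\{1+O(k^{-1/4})\},$$

uniformly in $u$. Summing over $j$ gives (i).

(ii) Here $\|T\theta\|^2\le kr^2$ and $\|T\|_F^2+\beta\le12k$. The contribution of the block is at least

$$(1-6/k)^2\,k\lambda\,\frac4{u+12}. \tag{13}$$

For $s=2$ we have $\int\sigma=2$, $\int\sigma^2=6$ and $\max\sigma=4$. So (10) gives $\Phi(u)=4/(u+6)$ for $u\ge2$, and convexity gives $\Phi(u)\le1-u/4$ for $u\le2$. In both cases $4/(u+12)\ge\Phi(u)/3$, which proves the first claim.

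If $p$ is rapidly decreasing, then $u\to\infty$ uniformly over the blocks with $x_{j+1}\le(1-\varepsilon)M_n$. On these blocks (13) is equivalent to $4k(1-6/k)^2/r^2$. Summing and letting $\varepsilon\to0$ yields the right side of (11). $\square$

### 3.3. Optimality among all estimators

**Theorem 3.4.** *Assume that $R_j(p)<r_j$ for all $j$, and that $\vartheta=\limsup_jR_j(p)/r_j<1$. Then*

$$\{1-o(1)\}\Gamma_n\le\sup_{\widetilde f}\ \inf_{f\in\mathcal F}G_n(\widetilde f;f)\le\{(1-\vartheta)^{-2}+o(1)\}\Gamma_n .$$

*The supremum is over all estimators, including those that use knowledge of $\mathcal F$.*

*In particular, if $\vartheta=0$, then (2) holds and is attained by $\widetilde f^{\,\mathrm{sp}}$. It is then also attained by $\widetilde f^{\,\mathrm{tri}}$ when $s=2$ and $p$ is rapidly decreasing.*

**Proof.** In view of Theorem 3.3, only the upper bound remains. We bound the average gain under a prior carried by $\mathcal F$.

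Fix a small $\varepsilon>0$. Choose $\eta>0$ with $e^{4\eta}\le\min(A,1+\varepsilon)$ and $e^{2\eta}\sum p(x)<1$. Let $f_0$ be the p.m.f. equal to $e^{2\eta}p$ on $x\ge1$. For a finitely supported sequence $\zeta$ with $\|\zeta\|_\infty\le\eta$, put

$$f_\zeta=\frac{f_0e^\zeta}{\sum_xf_0(x)e^{\zeta(x)}},\qquad\text{so that}\qquad p\le f_\zeta\le e^{4\eta}p\quad\text{on }x\ge1. \tag{14}$$

*Step 1: a bound on the average gain.* Let $\zeta$ have a compactly supported Lipschitz density on a finite-dimensional space $E$ of finitely supported sequences. Let $S\in E$ be the gradient of the logarithm of this density, assumed square integrable. Put $\xi=N-nf_\zeta$.

The average gain is maximized by the posterior mean of $f_\zeta$. By Pythagoras' theorem, its maximum is $\mathbb E\|\mathbb E(\xi\mid N)\|^2$.

The derivative of the log-likelihood in a direction $y\in E$ is $\langle y,\xi\rangle$. Integration by parts therefore gives $\mathbb E(\langle y,\xi+S\rangle\mid N)=0$. So, for any symmetric operator $W$ such that $I-W$ has its range in $E$,

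$$\mathbb E(\xi\mid N)=\mathbb E\{W\xi-(I-W)S\mid N\}.$$

Since $\mathbb E(\xi\mid\zeta)=0$, Jensen's inequality shows that the average gain of any estimator is at most

$$\mathbb E\|W\xi\|^2+\mathbb E\|(I-W)S\|^2. \tag{15}$$

*Step 2: the prior.* Choose $u_0>0$ with $\Phi(u_0)\ge1-\varepsilon$. Let $j_0$ be large, depending on $\varepsilon$ and $\mathcal F$ but not on $n$. For $j>j_0$, write $k=k_j$, $\lambda=np(x_j)$, $r=(1-\vartheta)r_j$ and $u=\lambda r^2$. Call the block *active* if $u\ge u_0$. For each $n$, finitely many blocks are active. On the inactive blocks with $j>j_0$, put $\zeta=0$.

On an active block, take $\mu$ and $w$ from (10), and define

$$v_*=\frac1\lambda\Big(\frac1w-1\Big),\qquad v(\omega)=(1-\varepsilon)\,v_*\{\max(|\omega|,\varepsilon\pi)\}.$$

The function $v_*$ is non-increasing on $(0,\pi]$, and (10) gives $\int\sigma^2v_*=r^2$. Consequently,

$$\int\sigma^2v\le(1-\varepsilon)r^2,\qquad v\le v_*(\varepsilon\pi)\le C_\varepsilon r^2 .$$

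Let $\mathcal G$ be the centered Gaussian law on the block with circulant covariance having eigenvalues $v(\omega)$. We regard it as a law on the range of this covariance.

Under $\mathcal G$, each coordinate has variance at most $C_\varepsilon r^2$. Comparing sums with integrals, $\|\nabla_c^s\zeta\|^2$ has mean at most $(1-\varepsilon)kr^2+C_\varepsilon r^2$. Its variance is at most $C_\varepsilon kr^4$. By Chebyshev's inequality and the Gaussian tail bound, the event

$$\|\nabla_c^s\zeta\|\le(1-\varepsilon/3)r\sqrt k,\qquad\|\zeta\|_\infty\le rk^{1/4}/2$$

has probability at least $1-\varepsilon$ once $j_0$ is large.

Choose a function $\chi$ with values in $[0,1]$ that equals $1$ on this event and vanishes unless

$$\|\nabla_c^s\zeta\|\le(1-\varepsilon/4)r\sqrt k,\qquad\|\zeta\|_\infty\le rk^{1/4}. \tag{16}$$

A product of piecewise linear functions of the two norms will do, and has Lipschitz constant at most $C_\varepsilon/(rk^{1/4})$. The prior on the block is proportional to $\chi^2\,d\mathcal G$.

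On $I_0=\{0\}\cup B_1\cup\dots\cup B_{j_0}$, let the coordinates of $\zeta$ be independent, with density proportional to $\cos^2\{\pi t/(2\eta')\}$ on $[-\eta',\eta']$. Here $\eta'\in(0,\eta]$ is small and does not depend on $n$. All these parts of $\zeta$ are taken independent.

*Step 3: the prior is carried by $\mathcal F$.* Since $r_jk_j^{1/4}\to0$, we have $\|\zeta\|_\infty\le\eta$ for $j_0$ large. So (14) gives the envelope condition.

For $\eta'$ small, (16) holds on every block with $j\ge j_0$. On such a block, $\nabla^s\zeta$ and $\nabla_c^s\zeta$ differ only at the last $s$ points, and by $O(r_jk_j^{1/4})$. Hence, for $j_0$ large,

$$R_j(f_\zeta)\le R_j(p)+(1-\varepsilon/4)(1-\vartheta)r_j+Cr_jk_j^{-1/4}\le r_j .$$

For $j<j_0$, only coordinates in $I_0$ are involved, provided $k_{j_0}\ge s$. Then $R_j(f_\zeta)\le R_j(p)+2^s\eta'\le r_j$ for $\eta'$ small.

*Step 4: evaluation of (15).* We take $W$ block diagonal. On $I_0$, take $W=0$. The contribution is the trace of a fixed finite Fisher information, hence $O(1)$.

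On a block with $j>j_0$, (14) gives $\operatorname{Cov}(\xi\mid\zeta)\le(1+\varepsilon)\lambda I$. If the block is inactive, take $W=I$. Since $\Phi(u)\ge1-\varepsilon$, its contribution is at most

$$(1+\varepsilon)k\lambda\le(1+C\varepsilon)k\varphi(\lambda,r).$$

If the block is active, let $W$ be circulant with eigenvalues $W(\omega)=1/\{1+\lambda v(\omega)\}$. The range of $I-W$ is then the support of $\mathcal G$. The score $S$ is the Gaussian score plus $2\chi^{-1}\operatorname{grad}\chi$, and $\int\chi^2\,d\mathcal G\ge1-\varepsilon$. Therefore

$$\mathbb E\|(I-W)S\|^2\le(1+C\varepsilon)\sum_{\omega:\,v(\omega)>0}\frac{\{1-W(\omega)\}^2}{v(\omega)}+\frac{C_\varepsilon}{r^2\sqrt k}.$$

Now $\lambda W^2+(1-W)^2/v=\lambda W$ where $v>0$, and $\lambda W^2=\lambda W$ where $v=0$. The block thus contributes at most

$$(1+C\varepsilon)\lambda\sum_\omega W(\omega)+\frac{C_\varepsilon}{r^2\sqrt k}.$$

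We have $W(\omega)\le w\{\max(|\omega|,\varepsilon\pi)\}/(1-\varepsilon)$. As $w$ is non-decreasing on $[0,\pi]$, (10) gives

$$\sum_\omega W(\omega)\le\{(1-\varepsilon)^{-2}k+C\}\Phi(u).$$

Moreover, $u\ge u_0$ implies $r^{-2}\le\varphi(\lambda,r)/\{u_0\Phi(u_0)\}$. For $j_0$ large, an active block therefore also contributes at most $(1+C\varepsilon)k\varphi(\lambda,r)$.

By Lemma 3.2(a), $\varphi\{\lambda,(1-\vartheta)r_j\}\le(1-\vartheta)^{-2}\varphi(\lambda,r_j)$. By Lemma 3.2(b), (15) is then at most

$$\{1+C\varepsilon+o(1)\}(1-\vartheta)^{-2}\Gamma_n,$$

with $C$ independent of $\varepsilon$. The infimum of the gain over $\mathcal F$ does not exceed its prior average, and $\varepsilon$ is arbitrary. $\square$

## 4. Illustrations

This section evaluates the gain for the usual count distributions. For each of them, the gain of constant bandwidths is bounded by Proposition 2.1. The statements are asymptotic. The remainder in (5) has not been optimized, and no claim is made for samples as small as those simulated in [18].

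### 4.1. Light tails

Take a geometric envelope $p(x)=cq^x$ and $s=2$. Then $R_j(p)=0$, and for all $\rho,\gamma>0$,

$$\sup_{\widetilde f}\ \inf_{\mathcal F}G_n(\widetilde f;f)\ \sim\ \inf_{\mathcal F}G_n(\widetilde f^{\,\mathrm{tri}};f)\ \sim\ \frac4{(1+2\gamma)\rho^2}\left(\frac{\log n}{|\log q|}\right)^{1+2\gamma}.$$

Theorem 3.3 also applies to a single distribution $f$, by taking $p=f/2$, $A=2$ and $r_j=R_j(f)$. For a Poisson distribution, $|\nabla^2\log f(x)|\sim1/x$, and

$$G_n(\widetilde f^{\,\mathrm{tri}};f)\ge\Big\{\frac43-o(1)\Big\}\left(\frac{\log n}{\log\log n}\right)^3.$$

For a negative binomial distribution $f(x)\propto\binom{x+\nu-1}xq^x$ with $\nu\ne1$, we have $|\nabla^2\log f(x)|\sim|\nu-1|/x^2$, and

$$G_n(\widetilde f^{\,\mathrm{tri}};f)\ge\frac{4-o(1)}{5(\nu-1)^2}\left(\frac{\log n}{|\log q|}\right)^5.$$

By Theorem 3.4, no estimator improves on these two orders uniformly over the corresponding classes with $r_j=2R_j(f)$.

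### 4.2. Power tails

If the envelope satisfies $p(x)\sim cx^{-\alpha}$ with $\alpha>1$, a Riemann sum gives

$$\Gamma_n\sim c\,(c\rho^2)^{\frac{1-\alpha}{\alpha+2\gamma}}\;n^{\frac{1+2\gamma}{\alpha+2\gamma}}\int_0^\infty t^{-\alpha}\,\Phi(t^{-\alpha-2\gamma})\,dt .$$

For the Zipf distribution $f(x)\propto(x+1)^{-\alpha}$, we have $|\nabla^s\log f(x)|\sim\alpha(s-1)!\,x^{-s}$. The triangular estimator thus gains at least a constant times $n^{5/(\alpha+4)}$. The spectral estimator gains at least a constant times $n^{(1+2s)/(\alpha+2s)}$ for every $s$. Since $G_n\le n$ always holds, it lowers the MISE of the empirical frequencies by $n^{-1-o(1)}$, against $O(n^{-2})$ for the best constant bandwidths.
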